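\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Identification over Poisson ISI Channels with Limited Feedback: The Value of a Feedback Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without feedback, deterministic identification over $n$ uses of a Poisson channel handles messages of length $\log N$ of order $n\log n$. With perfect feedback this length is exponential in $n$. This paper determines what lies in between. We allow inter-symbol interference of any length, and assume a peak constraint, a first tap bounded away from zero, and fixed error probabilities $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. For noiseless feedback with at most $L$ possible transcripts we prove $\log N\sim(\lfloor\rho L\rfloor+1)\frac{\ell}{2}\log\ell$. Here $\rho=\lambda_2/(1-\lambda_1)$, and $\ell$ is the number of slots left once the channel, driven at peak power, has produced $\log L$ nats of entropy. The formula holds when $\ell/\sqrt n\to\infty$ and either $L\to\infty$ or $L$ is fixed with $\rho L$ not an integer. We also find $\log N$ up to a constant factor for every $L$. For perfect feedback this gives the third-order term of $\log\log N$. For fixed taps, feedback consisting of a fixed number $q$ of scans of the absorbed molecules gives length of order $n^{1+q/2}\log n$, and we find the constant and asymptotically optimal scan times.
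\end{abstract}

\section{Introduction}
\label{sec:intro}
In molecular communication (MC), a sender releases molecules into a medium and a receiver counts those that reach it \cite{nakano}. Random release and random travel times lead to the discrete-time Poisson channel (DTPC) with inter-symbol interference (ISI) \cite{ltipoisson}. Often the receiver only has to decide whether one particular event has been signalled.

This task is identification, introduced by Ahlswede and Dueck \cite{AD}. With a deterministic encoder and continuous inputs, the number $N$ of identifiable messages typically obeys $\log N\approx Rn\log n$ \cite{dimension}. The optimal constant $R$ for such deterministic identification (DI) was recently shown to be $\frac12$ for Gaussian channels \cite{gaussopt,huffmann} and for the memoryless Poisson channel \cite{bernoulli}. For the DTPC with $n^\kappa$ ISI taps, Salariseddigh et al.\ \cite{isi} gave the lower bound $\frac{1-\kappa}{4}$, and Zhao, Colomer, Boche and Deppe \cite{source} gave the upper bound $\frac{1+\kappa}{2}$.

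Feedback changes the scale, because it turns channel noise into common randomness. In DI with perfect feedback (DIF) over a noisy discrete memoryless channel (DMC) of positive capacity, $\log N$ is exponential in $n$ \cite{ADF}. For additive channels with non-discrete noise, no growth scale gives a finite capacity \cite{wiese}. Noisy feedback is studied in \cite{AZ,sensing}. The finest result for perfect feedback that we know of is the second-order expansion of $\log\log N$ by Mross, Deppe and Jorswieck \cite{mross}, which for deterministic encoders is tight on a class of DMCs. For the DTPC with ISI, an exponential lower bound on $\log N$ is given in \cite{source}. The motivation there is a medical scanner that tells a nanomachine how many molecules a cell has absorbed.

Thus \cite{source} exhibits two very different scales on one channel. A scanner, however, will report far less than the whole output sequence. How does the message length depend on the amount of feedback? It is well understood that common randomness adds to the double exponential rate \cite{ADF,winter}. In noiseless communication complexity it is also known that each random bit can save at most a factor of about two \cite{CG}. But a rate fixes $\log N$ only up to a factor $e^{o(n)}$, and this hides the whole passage from one scale to the other.

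In this work we determine that passage, for a peak constraint, fixed error probabilities and a first tap bounded away from zero. Theorem~\ref{thm:sharp} gives $\log N$ up to a factor $1+o(1)$ when the feedback budget stays below the output entropy by much more than $\sqrt n$, apart from an integer boundary case. Theorem~\ref{thm:all} gives $\log N$ up to a constant factor for every budget, from no feedback to perfect feedback. Theorem~\ref{thm:scan} solves the scanner problem for fixed taps and a fixed number of scans. Theorem~\ref{thm:other} shows that the law of Theorem~\ref{thm:sharp} also governs noisy DMCs and the Gaussian channel.

Our codes follow the two-phase scheme of \cite{ADF}, with an outer code in the role of the hash family as in \cite{VW}. The inner code adapts the layered projection tests of \cite{gaussopt,bernoulli}. One converse combines the idea of the Singleton bound with the Bhattacharyya computation of \cite{source}. The main difficulty arises near saturation, where the time of the feedback and the precision at which inputs matter both depend on the observed path.

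\textit{Outline}: Section~\ref{sec:main} defines the model and states the results. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Model and Main Results}
\label{sec:main}
Logarithms are natural. In slot $t\in\{1,\dots,n\}$ the sender releases a Poisson number of molecules with mean $x_t\in[0,A]$, where $A>0$. In the notation of \cite{source}, $A=\hat ET_s$. We set $x_t=0$ for all other $t$. A molecule is delayed by $k$ slots with probability $p_k$, where $\sum_{k=0}^Kp_k=1$. The dark current is $\lambda_0\ge0$. Given the past, the output is
\begin{equation}\label{eq:channel}
Y_t\sim\Pois(s_t),\qquad s_t=\lambda_0+\sum_{k=0}^Kp_kx_{t-k},\qquad 1\le t\le n+K .
\end{equation}
Throughout we assume that
\begin{equation}\label{eq:tap}
p_0\ge p_*\quad\text{for a constant }p_*>0 .
\end{equation}
Otherwise $K$ and the taps may depend on $n$ in any way. We speak of \emph{fixed taps} if they do not depend on $n$.

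\begin{definition}
A \emph{feedback link} is a sequence of maps $g_t:\mathbb N_0^t\to\mathbb N_0$, $1\le t<n$. It delivers $Z_t=g_t(Y^t)$ to the sender after slot $t$. The \emph{transcript} is $Z=(Z_1,\dots,Z_{n-1})$, and the \emph{size} of the link is the number of possible transcripts.

A DIF code for this link consists of encoders $x_t=f_i^t(Z^{t-1})\in[0,A]$ and decoding sets $\cD_i\subset\mathbb N_0^{n+K}$, for $1\le i\le N$, whose output laws $P_i$ satisfy
\[
P_i(\cD_i)\ge1-\lambda_1,\qquad P_{i'}(\cD_i)\le\lambda_2\quad\text{for all }i'\ne i .
\]
We write $N(n,L)$ for the largest $N$ over all links of size at most $L$.
\end{definition}

So $L=1$ means no feedback, $L=\infty$ means perfect feedback, and $k$ bits sent at prescribed times give $L=2^k$. Information carried by the timing of the feedback counts towards $L$. The link does not depend on the message sent or tested.

We fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$ and put
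\[
\lambda=\lambda_1+\lambda_2,\qquad \rho=\frac{\lambda_2}{1-\lambda_1}\in(0,1).
\]
The symbol $\sim$ between sequences means that their ratio tends to one. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants. In Theorem~\ref{thm:all} these depend only on $A,\lambda_0,p_*,\lambda_1,\lambda_2$.

We call the constant input $x_t=A$ the \emph{pilot}. Its first $n$ outputs $\bar Y_t$ are independent Poisson variables with means $\mu_t=\lambda_0+A\sum_{k<t}p_k$. Define
\[
S(y^t)=-\log\Pr(\bar Y^t=y^t),\qquad S_t=S(\bar Y^t),\qquad H_t=\E S_t,\qquad V_t=\operatorname{Var}S_t .
\]
Let $\tau$ be the least $t\in\{0,\dots,n\}$ with $H_t\ge\log L$, or $\tau=n$ if there is none. Put $\ell=n-\tau$.

For fixed taps, let $\mu=\lambda_0+A$, and let $H$ and $V$ be the entropy and the variance of the self-information of $\Pois(\mu)$. Then $H_t=tH+O(1)$ and $V_t=tV+O(1)$.

\begin{theorem}\label{thm:sharp}
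Assume \eqref{eq:tap}. Let $L=L_n$ be such that $\ell/\sqrt n\to\infty$. Suppose that $L\to\infty$, or that $L$ is fixed and $\rho L$ is not an integer. Then
\begin{equation}\label{eq:sharp}
\log N(n,L)\sim\big(\lfloor\rho L\rfloor+1\big)\,\frac{\ell}{2}\log\ell .
\end{equation}
One feedback message, sent at a prescribed time, achieves this. If $\log L=o(n)$, then \eqref{eq:sharp} also holds under an additional constraint $\sum_tx_t\le n\bar A$ on every transcript, for any fixed $\bar A>0$.
\end{theorem}

Three cases illustrate the formula.
\begin{enumerate}
\item If $L<1/\rho$, then $\log N\sim\frac12n\log n$, as without feedback. A bounded number of feedback bits therefore does not change the DI capacity, which is defined through vanishing errors.
\item With $k$ bits, where $k\to\infty$ and $k=o(n)$, we get $\log N\sim\rho\,2^{k-1}n\log n$. Each further bit doubles the message length.
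\item For fixed taps and $L=\lfloor e^{nR}\rfloor$ with $0<R<H$, we get $\log N\sim\frac\rho2(1-R/H)\,e^{nR}\,n\log n$.
\end{enumerate}

The doubling must stop when the channel runs out of entropy. To describe this, let $\Phi$ be the standard normal distribution function and set
\[
\theta=H_n+\sqrt{V_n}\,\Phi^{-1}(\lambda),\qquad \Lambda=\frac{e^\theta}{\sqrt n}.
\]
For real $j\ge2$ let
\[
\sigma(j)=\int_j^{j+\sqrt n}\frac{du}{u\log u},\qquad G(j)=\frac{\min\{j,\sqrt n\}}{\sigma(j)} .
\]

\begin{theorem}\label{thm:all}
Assume \eqref{eq:tap}. For all large $n$, uniformly in $1\le L\le\infty$,
\begin{equation}\label{eq:all}
\log N(n,L)\asymp\min\{\Lambda,\;L\,G(J)\},\qquad J=2+\log\max\Big\{1,\frac{\Lambda\log\log n}{L}\Big\}.
\end{equation}
In particular, for fixed taps and perfect feedback,
\begin{equation}\label{eq:third}
\log\log N(n,\infty)=nH+\sqrt{nV}\,\Phi^{-1}(\lambda_1+\lambda_2)-\tfrac12\log n+O(1).
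\end{equation}
\end{theorem}

The parameter $J$ measures how many nats of feedback are missing before saturation. Expansion \eqref{eq:third} has the form of Strassen's expansion for lossless source coding \cite{strassen}. It implies that the DIF capacity for fixed taps is $H$, with a strong converse.

Next consider a scanner. At $q$ times chosen in advance, the sender learns the total number of molecules counted so far, and it learns nothing else. Let $N_q^{\rm scan}(n)$ be the largest code size over all choices of these times. Let $v_q$ be the volume of the unit ball of $\mathbb R^q$, and let $F_q(R)$ be the standard Gaussian measure of the centred ball of radius $R$. Put
\[
\gamma_q=\lambda_2\inf\Big\{\frac{v_qR^q}{F_q(R)-\lambda_1}:F_q(R)\ge\lambda\Big\}.
\]

\begin{theorem}\label{thm:scan}
For fixed taps with $p_0>0$ and fixed $q\ge1$,
\[
\log N_q^{\rm scan}(n)\sim\gamma_q\,\mu^{q/2}\Big(\frac{n}{q+2}\Big)^{1+q/2}\log n .
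\]
This is achieved by scanning at the times $k\lfloor n/(q+2)\rfloor$, $k=1,\dots,q$.
\end{theorem}

Finally, $N(n,L)$ is defined in the same way for other channels.

\begin{theorem}\label{thm:other}
Suppose that $L=L_n$ is finite and tends to infinity, or that $L$ is fixed and $\rho L$ is not an integer.
\begin{enumerate}
\item Let $W$ be a DMC with $|\mathcal X|\ge2$ distinct rows and $H_W=\max_xH(W(\cdot|x))>0$. If $\ell_W=n-(\log L)/H_W$ satisfies $\ell_W/\sqrt n\to\infty$, then $\log N(n,L)\sim(\lfloor\rho L\rfloor+1)\,\ell_W\log|\mathcal X|$.
\item For the additive white Gaussian noise channel with the constraint $\sum_tx_t^2\le nP$ on every transcript, where $P>0$, we have $\log N(n,L)\sim(\lfloor\rho L\rfloor+1)\frac n2\log n$.
\end{enumerate}
\end{theorem}

\section{Proof of Main Results}
\label{sec:proof}

\subsection{Technical Tools}
We always take $n$ large. By \eqref{eq:tap}, all $\mu_t$ lie in a fixed compact subset of $(0,\infty)$. Hence there is $c_0\in(0,1]$ with
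\begin{equation}\label{eq:step}
S(y^t)-S(y^{t-1})\ge c_0\quad\text{for all }y^t.
\end{equation}
The increments of $S_t$ are independent, with bounded third moments and variances bounded away from zero. So the Berry--Esseen theorem gives, uniformly in $a$,
\begin{equation}\label{eq:BE}
\Pr(S_t\le a)=\Phi\Big(\frac{a-H_t}{\sqrt{V_t}}\Big)+O(t^{-1/2}),\qquad \Pr(a\le S_t\le a+1)\lesssim(t+1)^{-1/2}.
\end{equation}
In particular, for $0\le m\le2\sqrt n$ and all real $u$,
\begin{equation}\label{eq:window}
\Pr(S_{n-m}\le\theta+u)=\Phi\Big(\Phi^{-1}(\lambda)+\frac{u}{\sqrt{V_n}}\Big)+O\Big(\frac{m+1}{\sqrt n}\Big).
\end{equation}
The same holds with a strict inequality in the event. The main term differs from $\lambda$ by $O(|u|/\sqrt n)$, and by at least a constant times $\min\{|u|/\sqrt n,1\}$.

The first two lemmas build codes. The first is a version for ISI of the layered codes of \cite{gaussopt,bernoulli}. Here the layers are obtained by expurgation.

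\begin{lemma}[Inner code]\label{lem:inner}
Let $0<\epsilon<\frac12$ and $0<A'\le A$. There is $m_0$, independent of $n$, such that the following holds for $m_0\le m\le n$. If the pilot is sent in the first $n-m$ slots, then slots $n-m+1,\dots,n$ support a DI code without feedback, with inputs in $[0,A']$, both error probabilities at most $m^{-2}$, and $Q_m$ words, where
\[
\log Q_m\ge(\tfrac12-\epsilon)\,m\log m .
\]
\end{lemma}

\begin{proof}
The outputs $Y\in\mathbb N_0^m$ of these slots are independent Poisson variables, independent of the earlier outputs. Their mean is $s^0+u$. The vector $s^0$ is known, and $u$ is the image of the input under a triangular matrix with diagonal $p_0$. So $u$ ranges over a set $U\subset[0,A]^m$ of volume at least $(p_*A')^m$.

Put $r_k=m^{(\epsilon/2)(3/2)^k}$ for $0\le k\le k_*$, where $k_*$ is the first index at which the exponent is at least $1$. For large $m$, $r_{k_*}$ exceeds the diameter of $U$. Let $\mathcal N_k$ be a maximal subset of $U$ with pairwise Euclidean distances greater than $r_k$. A ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}$, so
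\[
\log|\mathcal N_0|\ge\tfrac{1-\epsilon}{2}\,m\log m-O(m).
\]
For $u\in\mathcal N_0$ and $1\le k\le k_*$, choose $o_k(u)\in\mathcal N_k$ within distance $r_k$ of $u$. By comparing volumes, at most $7^m$ points of $\mathcal N_k$ lie within $3r_k$ of a given one, including itself. We can therefore colour $\mathcal N_k$ with $7^m$ colours so that distinct points within $3r_k$ have different colours.

Classify the points $u\in\mathcal N_0$ by the colour of $o_k(u)$ and by $\lfloor\|u-o_k(u)\|^2\rfloor$, for all $k$. The code is the largest class. This loses only a factor $e^{O(m)}$. The test for $u$ accepts if
\[
\big|\langle Y-s^0-u,\;u-o_k(u)\rangle\big|<\tfrac16r_k\sqrt{r_0}\quad\text{for }k=1,\dots,k_* .
\]
For $\|v\|\le1$, the Poisson moment generating function gives $\E e^{\langle Y-\E Y,v\rangle}\le e^{\lambda_0+A}$. So if $u$ is sent, each condition fails with probability at most $2e^{\lambda_0+A-\sqrt{r_0}/6}$.

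Now let $u'\ne u$ be sent, and choose $k$ with $r_{k-1}<\|u-u'\|\le r_k$. The points $o_k(u)$ and $o_k(u')$ are within $3r_k$ and have the same colour. So they are the same point $o$, and
\[
\langle u-u',u-o\rangle=\tfrac12\big(\|u-u'\|^2+\|u-o\|^2-\|u'-o\|^2\big)\ge\tfrac12(r_{k-1}^2-1)\ge\tfrac13r_k\sqrt{r_0}.
\]
Hence the $k$th condition holds with probability at most $2e^{\lambda_0+A-\sqrt{r_0}/6}$. Both errors are below $m^{-2}$ for large $m$.
\end{proof}

\begin{lemma}[Concatenation]\label{lem:concat}
Let $\cC_1,\dots,\cC_L$ be disjoint events for the pilot output, called cells. Suppose that $\cC_z$ is determined by $\bar Y^{n-m_z}$, where $m_0\le m_z<n$, and has probability $w_z$. Put
\[
t^*=\max_z(n-m_z),\qquad r=1-\sum_zw_z,\qquad \eta=\sum_zw_zm_z^{-2}+e^{-c_0t^*}.
\]
Let $\alpha\ge0$ satisfy $\eta\le\lambda_1$, $\alpha+\eta\le\lambda_2$ and $r+\alpha+2\eta\le\lambda$. Then
\[
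N(n,L)\ge1\Big/\Pr\Big(\sum_zw_zB_z>\alpha\Big),
\]
where the $B_z$ are independent Bernoulli variables with means $1/Q_{m_z}$. In particular, if all $m_z$ equal $m$ and fewer than $d$ cells always have total probability at most $\alpha$, then
\begin{equation}\label{eq:GV}
\log N(n,L)\ge d\log Q_m-L\log2 .
\end{equation}
\end{lemma}

\begin{proof}
Greedily select words from $\prod_z\{1,\dots,Q_{m_z}\}$ so that any two agree on positions of total weight at most $\alpha$. Each selected word excludes a fraction $\Pr(\sum_zw_zB_z>\alpha)$ of all words, itself included. In the special case this fraction is at most $2^LQ_m^{-d}$. The selected words are the messages.

The encoder starts with the pilot. When $\cC_z$ occurs, the link announces $z$, and the encoder sends the inner codeword named by position $z$ of its message. The test for a message then applies the inner test named by position $z$ of that message. If no cell has occurred by time $t^*$, the link announces a fixed index $z$ with $n-m_z=t^*$. The link is silent at all other times, so it has size at most $L$.

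If no cell occurs, all tests decide from $Y^{t^*}$ alone. By \eqref{eq:step}, each such sequence has probability at most $e^{-c_0t^*}$. Put $\eta'=\sum_zw_zm_z^{-2}$. We can choose a part of the no-cell event with probability at most $\lambda_1-\eta'$ that either is the whole event or has probability at least $\lambda_1-\eta$. The tests reject on this part and accept on the rest of the no-cell event. The Type I error is at most $\lambda_1$. The Type II error is at most $\alpha+\eta'+\max\{0,r-\lambda_1+\eta\}\le\lambda_2$.
\end{proof}

When all $m_z$ equal $m$, the same code works with any link whose transcript up to time $n-m$ identifies $z$ on $\cC_z$. What the encoder sends after the pilot when no cell occurs is irrelevant.

The next two lemmas serve the converses. The first says that no encoder spreads the output more than the pilot does. We regard encoders as functions of past outputs by composing them with the link.

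\begin{lemma}[Domination]\label{lem:dom}
For every encoder there is a random map $\phi$ on sequences of length at most $n$, independent of the output $Y$, with these properties. It is injective, preserves lengths and the prefix relation, and decreases no entry. Moreover, $\phi(Y^n)$ has the law of $\bar Y^n$. Consequently, for all $t\le n$ and all $a$, some set of at most $e^a$ sequences contains $Y^t$ with probability at least $\Pr(S_t\le a)$.
\end{lemma}

\begin{proof}
The intensity $s_t$ is a function of $y^{t-1}$, and $s_t\le\mu_t$. Take independent unit-rate Poisson counting processes $\Pi_1,\dots,\Pi_n$, independent of $Y$. Let $\phi$ replace $y_t$ by $y_t+\Pi_t(\mu_t-s_t(y^{t-1}))$. For fixed $\Pi$, the entries $y_1,y_2,\dots$ can be recovered in turn, so $\phi$ is injective. Given $Y^{t-1}$ and $\Pi_1,\dots,\Pi_{t-1}$, the $t$th entry of $\phi(Y^n)$ is $\Pois(\mu_t)$. This gives the stated law.

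The set $\{y^t:S(y^t)\le a\}$ has at most $e^a$ elements. For some value of $\Pi$, its preimage under $\phi$ has probability at least $\Pr(S_t\le a)$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Fix a link, a code, $0\le t_0<n$ and $0<\delta<1$. Suppose that each message $i$ has a set $\cZ_i$ of at most $d$ transcripts with
\[
P_i\big(\cD_i\cap\{Z\in\cZ_i\}\big)>\lambda_2+\delta .
\]
Suppose that at most $T$ different sets $\cZ_i$ occur, and that each has at most $d_0$ different prefixes $z^{t_0-1}$. If $t_0=0$, take $d_0=0$. Then, with $m=n-t_0$ and a constant $C_\delta$ depending only on $\delta$ and $A$,
\[
\log N\le\log T+dm\big(\tfrac12\log m+C_\delta\big)+d_0n\big(\tfrac12\log n+C_\delta\big).
\]
\end{lemma}

\begin{proof}
First consider two encoders with $\sum_t(\sqrt{x_t}-\sqrt{x'_t})^2\le\delta^2$ on every output path. The triangle inequality gives
\[
(\sqrt{s_t}-\sqrt{s'_t})^2\le\sum_kp_k\big(\sqrt{x_{t-k}}-\sqrt{x'_{t-k}}\big)^2 ,
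\]
so $\sum_t(\sqrt{s_t}-\sqrt{s'_t})^2\le\delta^2$. The geometric mean of the mass functions of $\Pois(s)$ and $\Pois(s')$ is $e^{-(\sqrt s-\sqrt{s'})^2/2}$ times that of $\Pois(\sqrt{ss'})$. Multiply along each path and sum over paths. The Bhattacharyya coefficient of the two output laws is then at least $e^{-\delta^2/2}$. So their total variation distance is at most $\sqrt{1-e^{-\delta^2}}\le\delta$.

Describe message $i$ by $\cZ_i$ and by its inputs along the transcripts in $\cZ_i$. Quantize $\sqrt{x_t}$ with step $\delta/\sqrt{2n}$ for $t\le t_0$, and with step $\delta/\sqrt{2m}$ for $t>t_0$. The logarithm of the number of descriptions is at most the claimed bound.

Suppose that $i\ne i'$ have the same description. Form the encoder that acts like $i'$ at prefixes of members of $\cZ_i$, and like $i$ elsewhere. Its output law is within $\delta$ of $P_i$, and it agrees with $P_{i'}$ on $\{Z\in\cZ_i\}$. Hence $P_{i'}(\cD_i)>\lambda_2$, a contradiction.
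\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Fix a small $\epsilon>0$. We let $\epsilon\to0$ after $n\to\infty$.

\emph{Achievability.} Let $m=\lfloor(1-\epsilon)\ell\rfloor$. By \eqref{eq:step}, $H_{n-m}\ge\log L+c_0\epsilon\ell$. Since $\ell/\sqrt n\to\infty$, Chebyshev's inequality gives
\[
\Pr\big(S_{n-m}\ge\log L+c_0\epsilon\ell/2\big)\to1 .
\]
So all but $o(1)$ of the pilot's probability lies on sequences of probability $o(1/L)$. For any fixed $\beta<1$ we can therefore form $L$ cells, each of probability between $(\beta-o(1))/L$ and $\beta/L$.

Take $d=\lfloor\rho L\rfloor+1$ if $L$ is fixed, and $d=\lfloor(\rho-\epsilon)L\rfloor+1$ if $L\to\infty$. In both cases $(d-1)/L\le\rho'$ for a constant $\rho'<\rho$. Choose $\beta\in(1-\lambda_1,1)$ with $\alpha:=\rho'\beta<\lambda_2$. Then $r\to1-\beta<\lambda_1$ and $\eta\to0$, so \eqref{eq:GV} applies. As $L=O(d)$, it gives
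\[
\log N\ge(1-o(1))\,d\,(\tfrac12-\epsilon)(1-\epsilon)\,\ell\log\ell .
\]
If $\log L=o(n)$, the pilot occupies $(\epsilon+o(1))n$ slots. The average constraint is then met by taking $\epsilon<\bar A/(3A)$ and $A'=\min\{A,\bar A/2\}$.

\emph{Converse.} Let $t_0=\max\{0,\tau-\lceil\epsilon\ell\rceil\}$ and fix a message $i$. If $t_0>0$, then $H_{t_0}\le\log L-c_0(\epsilon\ell-1)$. By Lemma~\ref{lem:dom} and Chebyshev's inequality, a set of at most $Le^{-c_0\epsilon\ell/2}$ sequences contains $Y^{t_0}$ with probability $1-o(1)$, uniformly in $i$. Call a transcript \emph{regular} if its prefix $z^{t_0-1}$ is produced by one of these sequences. If $t_0=0$, call every transcript regular.

Take $d=\lfloor\rho L\rfloor+1$ if $L$ is fixed, and $d=\lceil(\rho+\epsilon)L\rceil$ if $L\to\infty$. Then $d\le L$. Let $\cZ_i$ consist of the $d$ regular transcripts with the largest values of $P_i(\cD_i\cap\{Z=z\})$, or of all regular transcripts if there are fewer. Then
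\[
P_i\big(\cD_i\cap\{Z\in\cZ_i\}\big)\ge\frac dL\,(1-\lambda_1-o(1))>\lambda_2+\delta
\]
for a constant $\delta>0$. Lemma~\ref{lem:count}, with $T=2^L$ and $d_0\le Le^{-c_0\epsilon\ell/2}$, gives
\[
\log N\le(1+o(1))\,d\,(1+\epsilon)\,\tfrac\ell2\log\ell .
\]
This proves Theorem~\ref{thm:sharp}.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:all}}
Write $b(m)=m\log m$. The function $\sigma$ is decreasing. For $2\le j\le j'\le\sqrt n$, its integral form gives
\[
\sigma(j)\gtrsim\frac1{\log j},\qquad \sigma(j)-\sigma(j')\le\log\frac{\log j'}{\log j}.
\]
Hence, for $j,j'\in[2,\sqrt n]$,
\begin{equation}\label{eq:sigma}
\log\log n\asymp\sigma(2)\lesssim\sigma(j)\log^2j,\qquad\text{and}\qquad G(j)\gtrsim G(j')\ \text{ if }j\gtrsim j'.
\end{equation}
Steps 2 and 3 treat $J\le\epsilon_0\sqrt n$, with a constant $\epsilon_0\le\frac13$ fixed in Step 2. Step 4 treats larger $J$.

For Steps 1 and 2 we run all encoders on one probability space. Each slot $t\le n$ has its own unit-rate Poisson point process on $[0,A]$, and each point has an independent delay with law $(p_k)$. An encoder with input $x_t$ releases the points in $[0,x_t]$. The dark counts are shared. This reproduces \eqref{eq:channel}, because the points due to arrive in slot $t$ are independent of those due earlier, which together with the earlier dark counts determine $Y^{t-1}$ and $x_1,\dots,x_t$.

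We give each message a binary \emph{description}. For certain prefixes of outputs or transcripts, it specifies a closed interval that contains the next input. Call a run of encoder $i$ \emph{secured} if, in every slot $t\le n$, the description supplies an interval for the current prefix that contains no point of that slot. By induction on $t$, any encoder with the same description then releases the same molecules and produces the same output. But $P_i(\cD_i)-P_{i'}(\cD_i)\ge1-\lambda$ for $i'\ne i$. Therefore, if each message is secured with probability greater than $\lambda$, the descriptions are distinct. In that case $\log N$ is at most a constant times their maximal length.

\medskip
\emph{Step 1: converse for perfect feedback.} Let $a=\theta+O(\sqrt n)$. Let $\bar\cT$ be the tree of all prefixes of sequences $y^n$ with $S(y^n)\le a$. For $v\in\bar\cT$ put $h(v)=a-S(v)$. If $v$ has length $t$, then $h(v)\ge c_0(n-t)$ by \eqref{eq:step}. The second part of \eqref{eq:BE} now gives
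\begin{align}
\sum_{v\in\bar\cT}(1+h(v))
&\le\sum_{t=0}^n\E\big[e^{S_t}(1+a-S_t)\,\mathbf 1\{a-S_t\ge c_0(n-t)\}\big]\nonumber\\
&\lesssim e^a\sum_{t=0}^n\frac{e^{-c_0(n-t)/2}}{\sqrt{t+1}}\lesssim\frac{e^a}{\sqrt n}.\label{eq:tree}
\end{align}
The constants do not depend on $a$.

Fix a message $i$ and a value of the map $\phi$ of Lemma~\ref{lem:dom}. Let $\cT=\phi^{-1}(\bar\cT)$, which is again a tree. Traverse $\cT$ depth first. At a node $v$ of length less than $n$, with $h=h(\phi(v))$, record three things:
\begin{itemize}
\item the integer $\lceil h\rceil$, in unary;
\item the set of children of $v$ in $\cT$;
\item an interval of the grid with spacing $e^{-\lceil h\rceil}$ that contains the next input.
\end{itemize}
Since $\Pr(\bar Y_t=y)\le e^{2(\lambda_0+A)-y}$ and $\phi$ decreases no entry, every child has label at most $h+2(\lambda_0+A)$. So $v$ costs $O(1+h)$ bits. By \eqref{eq:tree} and injectivity, this \emph{core description} has $O(e^a/\sqrt n)$ bits.

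Put
\[
\beta=P_i(Y^n\in\cT),\qquad \eta=\E_i\sum_{t=0}^{n-1}\mathbf 1\{Y^t\in\cT\}\,e^{-h(\phi(Y^t))}.
\]
The points of slot $t+1$ are independent of $Y^t$. So with probability at least $\beta-\eta$, we have $Y^n\in\cT$ and the run is secured. Averaged over $\phi$, the mean of $\beta$ is $\Pr(S_n\le a)$, and the mean of $\eta$ is at most $e^{-a}|\bar\cT|\lesssim n^{-1/2}$. We can thus fix $\phi$ so that
\begin{equation}\label{eq:core}
\beta-2\eta\ge\Pr(S_n\le a)-O(n^{-1/2}).
\end{equation}
Take $a=\theta+C$ with a large constant $C$. By \eqref{eq:window}, $\beta-\eta>\lambda$. Hence $\log N(n,L)\lesssim\Lambda$ for every $L$.

\medskip
\emph{Step 2: converse for $J\le\epsilon_0\sqrt n$.} If $L>\Lambda\log\log n$, then $LG(J)\gtrsim\Lambda$ and Step 1 suffices. So assume $L\le\Lambda\log\log n=e^{O(n)}$.

Use the core description with $a=\theta-J$. By \eqref{eq:core} and \eqref{eq:window}, $\beta-2\eta\ge\lambda-\Delta$, where $\Delta=C_1J/\sqrt n$ and $C_1\ge1$ is a constant. If $\beta-\eta>\lambda$, this message needs nothing more. Otherwise $\eta\le\Delta$, and so
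\begin{equation}\label{eq:deficit}
\beta\le\lambda+\Delta,\qquad \beta-\eta\ge\lambda-\Delta .
\end{equation}
We make up the deficit by describing the encoder along a few transcripts.

Call a transcript prefix \emph{heavy} if its probability under $P_i$ is at least $n^4e^{-a}$, and \emph{light} otherwise. There are at most $e^a/n^3$ heavy prefixes. List them all, each with a grid interval of length $n^{-3}$ for the next input. Each costs $O(n)$ bits, so the total is $O(e^a/n^2)$.

Let $m_1=\lceil D\max\{J,\log n\}\rceil$ with a large constant $D\ge1$. Set $\epsilon_0=1/(3D)$, so that $2m_1\le\sqrt n$. For a transcript $z$, let $m(z)$ be the larger of $m_1$ and the number of light prefixes of $z$. Let $F$ be the event that at most $\log n$ molecules are released in each slot. Then $P_i(F)\ge1-1/n$. Define
\[
w(z)=P_i(Z=z,\ Y^n\notin\cT,\ F).
\]

Let $m_1\le m\le\sqrt n$. If the realized $Y^{n-m}$ has probability at least $n^4e^{-a}$, then $Z^{n-m}$ is heavy and $m(Z)\le m$. Apply Lemma~\ref{lem:dom} with threshold $a-5\log n$. In the resulting set, the sequences of probability below $n^4e^{-a}$ have total probability at most $1/n$. Using \eqref{eq:step} and $D\ge12/c_0$, we obtain
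\[
P_i(m(Z)\le m)\ge\Pr(S_{n-m}\le a-5\log n)-\frac1n\ge\Pr\Big(S_n\le\theta+\frac{c_0m}2\Big)-\frac1n .
\]
By \eqref{eq:window} and \eqref{eq:deficit}, for $D$ large,
\[
\sum_{z:\,m(z)\le m}w(z)\ge\frac{c\,m}{\sqrt n},
\]
with $c>0$ independent of $D$. Summation by parts gives
\begin{equation}\label{eq:Xi}
\Xi:=\sum_z\frac{w(z)}{b(m(z))}\ge\frac{c'\sigma'}{\sqrt n},\qquad \sigma':=\sum_{m=m_1}^{\lfloor\sqrt n\rfloor}\frac1{b(m)}\ge\frac1{4\log m_1},
\end{equation}
with $c'>0$ also independent of $D$.

We also have $\sigma'\gtrsim\sigma(J)$. Indeed,
\[
\sigma(J)\le\sigma'+\log\frac{\log m_1}{\log J}+O\Big(\frac1{\log n}\Big).
\]
If $J\ge\log n$, the middle term is $O(1/\log m_1)$. If $J<\log n$, it is $O(\log\log\log n)$, while $\sigma'\sim\log\log n$.

Call $z$ \emph{cheap} if $w(z)/b(m(z))\ge\Xi/(2L)$. There are at most $L$ transcripts, so the cheap ones contribute at least half of $\Xi$. By \eqref{eq:Xi}, their total weight is at least
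\[
\frac{b(m_1)\,\Xi}2\ge\frac{c'DJ}{8\sqrt n}\ge3\Delta
\]
for $D$ large. Let $\cZ$ be a minimal set of cheap transcripts with total weight at least $3\Delta$. By minimality,
\begin{equation}\label{eq:cost}
\sum_{z\in\cZ}b(m(z))\le\frac{2L}{\Xi}\,3\Delta+b(n)\lesssim LG(J)+n\log n=:W .
\end{equation}
In particular $|\cZ|\lesssim W/\log n$. A set of $L$ elements has at most $n^k(1+1/n)^L$ subsets of size at most $k$. Since $L/n\le W$, we can record $\cZ$ with $O(W)$ bits.

For each $z\in\cZ$ and each light prefix of $z$, record an interval for the next input $x$. If $x\le n^{-3}$, use $[0,n^{-3}]$. Otherwise use an interval of the geometric grid that starts at $n^{-3}$ and has ratio $1+m(z)^{-4}$. As $m(z)\ge\log n$, each interval costs $O(\log m(z))$ bits. By \eqref{eq:cost}, the total is $O(W)$.

It remains to bound the probability that a run is secured. Condition on the dark counts and on the numbers and delays of the released molecules. These determine $Y$, $Z$, $F$ and the inputs. Under this conditioning, the released points of slot $t$ are uniform on $[0,x_t]$, and the other points form a unit-rate Poisson process on $(x_t,A]$. A geometric interval has length at most $m(z)^{-4}x_t$. So on $F\cap\{Z=z\}$, with $z\in\cZ$, the conditional probability that some geometric interval recorded for $z$ contains a point is at most
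\[
m(z)\cdot m(z)^{-4}(\log n+A)\le\tfrac12 .
\]
For the intervals of length $n^{-3}$, note that with probability at least $1-2n^{-2}$ no slot has a point within $n^{-3}$ of its input. The run is therefore secured with probability at least
\[
\beta-\eta+\tfrac12\sum_{z\in\cZ}w(z)-2n^{-2}\ge\lambda+\tfrac12\Delta-2n^{-2}>\lambda .
\]
The whole description has $O(\Lambda e^{-J}+W)$ bits. Finally,
\[
n\log n\le\Lambda e^{-J}\le\frac{L}{\log\log n}\lesssim LG(J).
\]
So $\log N\lesssim LG(J)$.

\medskip
\emph{Step 3: achievability for $J\le\epsilon_0\sqrt n$.} We first show that there are constants $j_0\ge2$ and $C_2$ such that, for $j_0\le j\le\sqrt n$,
\begin{equation}\label{eq:ach}
L\ge C_2\,\Lambda e^{-j}\sigma(j)\quad\Longrightarrow\quad\log N(n,L)\gtrsim j\,\Lambda e^{-j}.
\end{equation}
Use Lemma~\ref{lem:inner} with $\epsilon=\frac14$, so that $\log Q_m\ge b(m)/4$. Put $\Gamma=e^{\theta-j}$, $m_-=\lceil\gamma j\rceil$ and $m_+=\lceil\sqrt n\rceil$. Here $\gamma\in(0,1)$ is a small constant, and $j_0$ is chosen large after $\gamma$.

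Let $M$ be the largest $m\in[m_-,m_+]$ with
\[
S_{n-m}+\log b(m)\ge\theta-j,
\]
and let $M=0$ if there is none. For $m>0$, the event $\{M=m\}$ is determined by $\bar Y^{n-m}$. For $j_0$ large, \eqref{eq:step} shows that the left side is nonincreasing in $m\ge m_-$. So $M=0$ exactly when the inequality fails at $m_-$. By \eqref{eq:window}, for $\gamma$ small and $j_0$ large, there is a constant $c_1\in(0,\lambda_2)$ with
\[
\lambda-O(j/\sqrt n)\le\Pr(M=0)\le\lambda-c_1j/\sqrt n .
\]
For $m_-\le m<m_+$ we also have $\Pr(M\le m)\le\Pr(S_{n-m-1}\le\theta)\le\lambda+O(m/\sqrt n)$. Hence $\Pr(0<M\le m)\lesssim m/\sqrt n$ for all $m\ge m_-$. Summation by parts yields
\[
\E\Big[\frac{\mathbf 1\{M>0\}}{b(M)}\Big]\lesssim\frac1{\sqrt n}\Big(\sum_{m=m_-}^{m_+}\frac1{b(m)}+\frac1{\log n}\Big)\lesssim\frac{\sigma(j)}{\sqrt n},\qquad
\E\Big[\frac{\mathbf 1\{M>0\}}{M^2}\Big]\lesssim\frac1{\sqrt n}.
\]
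These constants do not depend on $j_0$.

On $\{M=m\}$, each sequence $\bar Y^{n-m}$ has probability at most $b(m)/\Gamma$. Split this event into cells of probability at most $2b(m)/\Gamma$, all but one of which have probability at least $b(m)/\Gamma$. Since $\Gamma$ is exponential in $n$, the total number of cells is at most
\[
m_++\Gamma\,\E\big[\mathbf 1\{M>0\}/b(M)\big]\lesssim\Lambda e^{-j}\sigma(j).
\]
This fixes $C_2$.

In Lemma~\ref{lem:concat} we have $r=\Pr(M=0)$ and $\eta\lesssim n^{-1/2}$. So $\alpha=c_1j/(2\sqrt n)$ is admissible for $j_0$ large. Each cell satisfies $\Gamma w_z/16\le\frac12\log Q_{m_z}$. By Markov's inequality,
\[
\Pr\Big(\sum_zw_zB_z>\alpha\Big)\le e^{-\Gamma\alpha/16}\prod_z\big(1+Q_{m_z}^{-1/2}\big).
\]
Since $Q_m^{-1/2}/b(m)\le m^{-2}$ for large $m$, we have
\[
\sum_zQ_{m_z}^{-1/2}\le m_++\Gamma\,\E\big[\mathbf 1\{M>0\}M^{-2}\big]\lesssim\Gamma/\sqrt n .
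\]
Thus $\log N\ge(c_1j/32-O(1))\,\Gamma/\sqrt n$. This proves \eqref{eq:ach} for $j_0$ large.

If $L\ge C_2\Lambda e^{-j_0}\sigma(j_0)$, then \eqref{eq:ach} gives $\log N\gtrsim\Lambda$. Otherwise choose $j>j_0$ with $L=C_2\Lambda e^{-j}\sigma(j)$. Since $\sigma(j)\lesssim\log\log n$, we have $j\le J+O(1)\le\sqrt n$. The first part of \eqref{eq:sigma} gives $J\lesssim j$. By \eqref{eq:ach} and the second part of \eqref{eq:sigma},
\[
\log N\gtrsim LG(j)\gtrsim LG(J).
\]

\medskip
\emph{Step 4: the range $J>\epsilon_0\sqrt n$.} Here $J=O(n)$, $G(J)\asymp J\log J$ and $LG(J)\le\Lambda$. Also
\[
\theta-J-\log n\le\log L\le\theta-J .
\]

For the converse take $t_0=\max\{0,n-\lceil C_3J\rceil\}$ with a large constant $C_3$. If $t_0>0$, then \eqref{eq:step} and Chebyshev's inequality give $\Pr(S_{t_0}\le\log L-J)\ge(1+\lambda)/2$. Define regular transcripts through Lemma~\ref{lem:dom} as in the proof of Theorem~\ref{thm:sharp}, and let $\cZ_i$ contain all of them. Then
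\[
P_i(\cD_i\cap\{Z\in\cZ_i\})\ge\lambda_2+(1-\lambda)/2 .
\]
Lemma~\ref{lem:count}, with $d=L$, $T=2^L$ and $d_0\le Le^{-J}$, gives $\log N\lesssim LJ\log J$.

For achievability take $m=\lfloor\gamma'J\rfloor\le n/2$ with a small constant $\gamma'>0$. Then
\[
\log L-H_{n-m}\le\Phi^{-1}(\lambda)\sqrt{V_{n-m}}-J/2 .
\]
By \eqref{eq:BE}, $\Pr(S_{n-m}<\log L)\le\lambda-2\alpha$ for a constant $\alpha\in(0,\lambda_2)$. The remaining sequences have probability at most $1/L$ each. Group them into at most $L$ cells of probability at most $2/L$. Then \eqref{eq:GV} applies with $d=\lfloor\alpha L/2\rfloor+1$ and gives $\log N\gtrsim LJ\log J$.

This proves \eqref{eq:all}. For fixed taps and $L=\infty$, taking logarithms gives \eqref{eq:third}.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:scan}}
Let the scan times be $t_1<\dots<t_q$. They cut off $q$ consecutive time intervals. We identify a transcript with the vector $z\in\mathbb N_0^q$ of counts in these intervals.

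\emph{Converse.} Passing to a subsequence, assume that the $k$th interval has length $(\xi_k+o(1))n$. Fix $R$ with $F_q(R)>\lambda$, and fix $0<\epsilon<F_q(R)-\lambda$.

Given the earlier counts, the $k$th count is Poisson. Its mean is a function of those counts and is at most $\nu_k=\mu(\xi_k+\epsilon)n$. So the proof of Lemma~\ref{lem:dom} applies to the count vector, with independent $\Pois(\nu_k)$ variables in place of the pilot output. Apply it to the lattice points of the ellipsoid $\sum_k(z_k-\nu_k)^2/\nu_k\le R^2$. By the central limit theorem, each message has a set of at most
\[
d'=(1+o(1))\,v_qR^q\prod_k\sqrt{\nu_k}
\]
transcripts with probability at least $F_q(R)-o(1)$. These transcripts have entries $O(n)$, and their first $q-1$ entries take $O(n^{(q-1)/2})$ different values.

Let $d=\lceil d'(\lambda_2+\epsilon)/(F_q(R)-\lambda_1)\rceil$. Keep the $d$ transcripts with the largest values of $P_i(\cD_i\cap\{Z=z\})$, or all of them if there are fewer. These values sum to at least $\lambda_2+\epsilon-o(1)$. Apply Lemma~\ref{lem:count} with $t_0=t_q$, $d_0=O(n^{(q-1)/2})$ and $\log T=O(d\log n)$. It gives
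\[
\log N\le d\Big(1-\sum_k\xi_k\Big)\frac n2\log n+o(n^{1+q/2}\log n).
\]
By the weighted inequality of arithmetic and geometric means,
\[
\Big(1-\sum_k\xi_k\Big)\prod_k\sqrt{\xi_k}\le2(q+2)^{-1-q/2}.
\]
Let $\epsilon\to0$ and take the infimum over $R$. This gives the upper bound.

\emph{Achievability.} Let $\varphi$ be the standard Gaussian density on $\mathbb R^q$. Choose $h\in(0,\varphi(0))$ with $\int\min\{\varphi,h\}=1-\lambda_1$. Let $R_0$ be the radius of the ball $\{\varphi\ge h\}$, so that $hv_qR_0^q=F_q(R_0)-\lambda_1$. Let $B$ be a centred ball of radius $R$ and volume $\gamma<\gamma_q$.

We claim that $\int_B\min\{\varphi,h\}<\lambda_2$. Suppose not. If $R\ge R_0$, the integral is $F_q(R)-\lambda_1$, and using $R$ in the definition of $\gamma_q$ gives $\gamma_q\le\gamma$. If $R<R_0$, the integral is $h\gamma$. Then $F_q(R_0)\ge\lambda$, and using $R_0$ gives $\gamma_q\le\lambda_2/h\le\gamma$. Both cases are contradictions.

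We can therefore raise $h$ slightly and restrict $\min\{\varphi,h\}$ to a large ball. This gives a radially nonincreasing function $\psi\le\varphi$ with compact support and
\[
\int\psi>1-\lambda_1,\qquad\int_B\psi<\lambda_2 .
\]

Scan at the stated times and send the pilot until $t_q$. The counts are independent Poisson variables with means $\mu n/(q+2)+O(1)$. Put $\nu=(\mu n/(q+2))^{q/2}$, and let $\hat z$ be the standardized count vector. By the local limit theorem, $\Pr(Z=z)=(\varphi(\hat z)+o(1))/\nu$ uniformly in $z$.

Individual pilot sequences have exponentially small probability. So for each of the $O(\nu)$ vectors $z$ with $\hat z$ in the support of $\psi$, we can choose a cell $\cC_z\subset\{Z=z\}$ of probability $(\psi(\hat z)+o(1))/\nu$. By Riemann approximation, the total probability of the cells tends to $\int\psi$. Any $\lfloor\gamma\nu\rfloor$ of them have total probability at most $\int_B\psi+o(1)$, because $B$ maximizes the integral of $\psi$ among sets of volume $\gamma$.

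The scans identify $z$ on $\cC_z$, so the code of Lemma~\ref{lem:concat} works with the scanner as its link. Take $\alpha$ strictly between $\int_B\psi$ and $\lambda_2$, and $m=n-t_q\sim2n/(q+2)$. Then \eqref{eq:GV} gives
\[
\log N\ge(1-o(1))\,\gamma\nu\,(1-2\epsilon)\,\frac{n\log n}{q+2}.
\]
Let $\gamma\to\gamma_q$ and $\epsilon\to0$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:other}}
We repeat the proof of Theorem~\ref{thm:sharp} and replace the ingredients that depend on the channel. In its achievability part $r<\lambda_1$ with a fixed margin. So the tests may reject whenever no cell occurs, and inner errors below a small constant suffice.

For a DMC, the pilot repeats a letter that attains $H_W$. The DI capacity of a DMC with distinct rows is $\log|\mathcal X|$ \cite{power}. So there are inner codes with $\log Q_m\ge(1-\epsilon)m\log|\mathcal X|$ and arbitrarily small errors. In Lemma~\ref{lem:count} we record inputs exactly, at a cost of $\log|\mathcal X|$ each. Lemma~\ref{lem:dom} was used only to find a small set containing $Y^{t_0}$. For any encoder, $-\log P_i(Y^{t_0})$ is at most $t_0H_W$ plus a mean-zero martingale of variance $O(n)$. By Chebyshev's inequality, a set of at most $\exp(t_0H_W+\epsilon\ell_WH_W/2)$ sequences has probability $1-o(1)$. This is the bound required.

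For the Gaussian channel, normalize the noise variance to one. A single slot with input $0$ yields $L$ cells of probability exactly $\beta/L$, for any $L$. The remaining slots carry an inner code with $\log Q_{n-1}\ge(\frac12-\epsilon)n\log n$ and arbitrarily small errors \cite{gaussopt}. For the converse use Lemma~\ref{lem:count} with $t_0=0$, and quantize $x_t$ with step $\delta/\sqrt n$. By a volume comparison, at most $\exp(\frac n2\log n+O(n))$ quantization cubes meet the ball of radius $\sqrt{nP}$. The geometric mean of the unit-variance normal densities with means $x$ and $x'$ is $e^{-(x-x')^2/8}$ times a normal density. So the total variation bound in Lemma~\ref{lem:count} still holds.\hfill\qed

\section{Conclusion}
\label{sec:conclusion}
For the peak-limited DTPC with ISI and a first tap bounded away from zero, we determined how the identifiable message length depends on the amount of noiseless feedback. Away from saturation, the length is that of a DI code on the slots left after generating randomness, multiplied by about $\lambda_2/(1-\lambda_1)$ times the number of transcripts. We found its order of magnitude for every budget, including perfect feedback. For fixed taps we also found its exact asymptotics under a fixed number of scans.

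Several questions remain open. We have not determined the leading constant in Theorem~\ref{thm:all} near saturation, or the case of fixed $L$ with $\rho L$ an integer. Our results cover an average power constraint only in Theorem~\ref{thm:sharp} with $\log L=o(n)$. They do not cover impulse responses whose first tap tends to zero, or scanners that report noisy counts.

\begin{thebibliography}{99}
\bibitem{nakano} T. Nakano, A. W. Eckford, and T. Haraguchi, \emph{Molecular Communication}. Cambridge University Press, 2013.
\bibitem{ltipoisson} H. Arjmandi, G. Aminian, A. Gohari, M. Nasiri Kenari, and U. Mitra, ``Capacity of diffusion based molecular communication networks over LTI-Poisson channels,'' arXiv:1410.3988, 2014.
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, pp. 15--29, 1989.
\bibitem{dimension} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates,'' arXiv:2402.09117, 2024.
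\bibitem{gaussopt} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782, 2026.
\bibitem{huffmann} J. E. W. Huffmann and H. Boche, ``Deterministic identification over additive Gaussian channels,'' arXiv:2608.27243, 2026.
\bibitem{bernoulli} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Deterministic identification for Bernoulli channels and related channels with continuous input,'' arXiv:2605.05168, 2026.
\bibitem{isi} M. J. Salariseddigh, V. Jamali, U. Pereg, H. Boche, C. Deppe, and R. Schober, ``Deterministic identification for MC ISI-Poisson channel,'' arXiv:2211.11024, 2022.
\bibitem{source} Y. Zhao, P. Colomer, H. Boche, and C. Deppe, ``Identification over Poisson ISI channels: Feedback and molecular applications,'' arXiv:2504.20550, 2025.
\bibitem{ADF} R. Ahlswede and G. Dueck, ``Identification in the presence of feedback: A discovery of new capacity formulas,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, pp. 30--36, 1989.
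\bibitem{wiese} M. Wiese, W. Labidi, C. Deppe, and H. Boche, ``Identification over additive noise channels in the presence of feedback,'' arXiv:2102.01198, 2021.
\bibitem{AZ} R. Ahlswede and Z. Zhang, ``New directions in the theory of identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 4, pp. 1040--1050, 1995.
\bibitem{sensing} Y. Zhao, H. Boche, and C. Deppe, ``Joint identification and sensing with noisy feedback: A task-oriented communication framework for 6G,'' arXiv:2603.29649, 2026.
\bibitem{mross} M. A. Mross, C. Deppe, and E. A. Jorswieck, ``The second-order coding rate of identification with noiseless feedback,'' arXiv:2611.41107, 2026.
\bibitem{winter} A. Winter, ``Identification via quantum channels in the presence of prior correlation and feedback,'' arXiv:quant-ph/0403203, 2004.
\bibitem{CG} R. Canetti and O. Goldreich, ``Bounds on tradeoffs between randomness and communication complexity,'' \emph{Computational Complexity}, vol. 3, pp. 141--167, 1993.
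\bibitem{VW} S. Verd\'u and V. K. Wei, ``Explicit construction of optimal constant-weight codes for identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 1, pp. 30--36, 1993.
\bibitem{strassen} V. Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Information Theory}, 1962, pp. 689--723.
\bibitem{power} M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic identification over channels with power constraints,'' arXiv:2010.04239, 2020.
\end{thebibliography}
\end{document}
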